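\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{\bf A Polynomial-Time Bicriteria Approximation Scheme for Stochastic Optimal Control With Nested, Law-Invariant Convex Risk Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chow and Pavone showed that the minimization of an expected cost under a dynamic, time-consistent risk constraint obeys a Bellman equation. Each step of that equation is a nonconvex search over a vector of risk thresholds, one per state. We consider finite Markov decision processes with a finite horizon and law-invariant convex one-step risk measures, given by an evaluation oracle. We prove that the search can be restricted to polynomially many vectors, which can be found in polynomial time for every fixed accuracy $\eps$. With total costs scaled to $[0,1]$, the restricted equation yields a deterministic policy that exceeds the optimal cost and the risk threshold by at most $\eps$ each. The degree of the polynomial is $\tilde O(\eps^{-2})$, whatever the horizon, the number of states and the risk measures. A variant has exponent $\tilde O(\eps^{-1/2})\log\log L$, where $L$ is the input size with the horizon in unary. Under the Exponential Time Hypothesis, the power $1/2$ cannot be lowered. Unless $\mathrm P=\mathrm{NP}$, neither law invariance nor the tolerance on the threshold can be dropped.
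\end{abstract}

\section{Introduction}

A controller must often keep its expected cost low while holding the risk of a second cost below a given level. If risk is to be assessed consistently over time, it is natural to measure it by nesting one-step risk measures \cite{Rus}. Chow and Pavone \cite{CP} proved that the resulting problem, over deterministic history-dependent policies, satisfies a Bellman equation in which the risk threshold is an additional state. This extended earlier work on risk-neutral constraints \cite{CB,Piu}. In their equation the controller assigns a new threshold to every possible next state. Each step is thus a nonconvex problem whose dimension is the number of states, and they left its efficient solution open.

Several approaches have followed. Placing the thresholds on a uniform grid \cite{CPgrid} makes the problem finite, but leaves a number of threshold vectors that is exponential in the number of states. Ahmadi et al.\ \cite{Ahmadi} use a Lagrangian formulation, which leads to difference-of-convex programs. The strongest complexity guarantees known to us are due to McMahan. In \cite{McM1} he gives a fully polynomial approximation scheme, with exact feasibility, when the one-step risk can be accumulated one next state at a time, as the expectation and the worst case can. In \cite{McM2} he gives bicriteria guarantees for several recursively computable constraints. Where they apply, these algorithms are faster than ours. However, a general law-invariant risk measure couples all next states through their ranks, and we show that it admits no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$. General symmetric constraints and objectives have been treated in single-stage combinatorial optimization \cite{CS,AIS}, and static spectral risk constraints in control \cite{RNK}. These works do not involve nesting.

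Nesting is the main difficulty. Suppose that one step can be solved to accuracy $\delta$ in time exponential in a power of $1/\delta$. Adding the errors of $N$ steps forces $\delta=\eps/N$, and the running time is no longer polynomial. We avoid this by contracting each approximate threshold vector slightly toward its mean. The contraction restores the risk constraint, and the changes that it makes have mean zero. They add up to a martingale whose variance is bounded independently of $N$. On the rare histories where this martingale becomes large, the controller can fall back on a policy of nearly minimal risk.

This paper makes three contributions. First, we strengthen the Bellman equation of \cite{CP}, for all law-invariant convex one-step measures, to an approximate equation that can be built and solved in polynomial time for each fixed additive accuracy $\eps$ (Theorem~\ref{thm:main}). Positive homogeneity is not required, and convexity can be weakened to consistency with the increasing convex order. Second, we extract a deterministic policy that needs only logarithmically many bits of memory and is within $\eps$ of both the optimal cost and the risk threshold, when total costs are scaled to $[0,1]$ (Corollary~\ref{cor:policy}). Third, we prove conditional lower bounds on the dependence on $\eps$, and show that law invariance and the tolerance on the threshold cannot simply be removed (Theorem~\ref{thm:hard}).

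Section~\ref{sec:prelim} collects definitions and Section~\ref{sec:ps} states the problem. Section~\ref{sec:dp} contains the main theorem and its proof. Section~\ref{sec:dis} treats policies and lower bounds, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Processes}

We work with a finite state set $S$, finite nonempty control sets $U(x)$, transition probabilities $Q(\cdot|x,u)$ and a horizon $N$. The set $\Pi_k$ consists of the deterministic policies that start at stage $k$ and may use the whole history since then. When $(x,u)$ is understood, we put $q=Q(\cdot|x,u)$. A vector $X=(X_y)$ indexed by the support of $q$ is regarded as a random variable under $q$. Logarithms are in base $2$.

\subsection{Consistent One-Step Risk Measures}

For $\alpha\in(0,1]$, let
\[
A_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1F_X^{-1}(v)\,dv,\qquad D_\alpha(X)=A_\alpha(X)-\E X\ge0
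\]
be the average value at risk and its excess over the mean. We write $X\preceq Y$ for the \emph{increasing convex order}. It has two equivalent descriptions \cite[Section 4.A]{SS}:
\[
\E(X-t)_+\le\E(Y-t)_+\ \text{ for all }t\in\mathbb R
\quad\Longleftrightarrow\quad
A_\alpha(X)\le A_\alpha(Y)\ \text{ for all }\alpha\in(0,1].
\]
For nonnegative variables it suffices to check $t\ge0$. The next term is that of Mao and Wang \cite{MW}.

\begin{definition}[Consistent risk measure]
A real-valued map $\rho$ is consistent if $\rho(0)=0$, if $\rho(X+s)=\rho(X)+s$ for all constants $s$, and if $X\preceq Y$ implies $\rho(X)\le\rho(Y)$.
\end{definition}

A consistent measure is monotone. It also satisfies $\rho(X)\ge\E X$, because $\E X\preceq X$.

\begin{example}
Every normalized law-invariant convex risk measure on the bounded variables of an atomless probability space is consistent \cite[Section 4.5]{FS}, \cite{MW}. In this paper, ``law-invariant convex'' always means the restriction of such a measure to the finite space at hand. The class contains the examples named in \cite{CP}: expectation, average value at risk, and mean-semideviation of any order. It also contains all spectral and entropic risk measures, and all maxima of convex combinations of the $A_\alpha$.
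\end{example}

\section{Problem Statement}\label{sec:ps}

Let $c(x,u)$ and $d(x,u)$ be stage costs, and let $\rho_{k,x,u}$ be one-step risk measures. Suppose that $\pi\in\Pi_k$ plays $u$ at $x$ and continues with $\pi_y\in\Pi_{k+1}$ after a transition to $y$. Its cost and its nested risk are given by $J_N=R_N=0$ and
\[
J_k^\pi(x)=c(x,u)+\sum_yq_yJ_{k+1}^{\pi_y}(y),\qquad
R_k^\pi(x)=d(x,u)+\rho_{k,x,u}\Bigl(\bigl(R_{k+1}^{\pi_y}(y)\bigr)_y\Bigr).
\]
We drop the arguments of $c,d$ and the indices of $\rho$ when they are clear. The problem of \cite{CP} is the following.

\begin{quote}
{\bf Optimization problem $\mathcal{OPT}$.} For given $x_0\in S$ and $r_0\in\mathbb R$, minimize $J_0^\pi(x_0)$ over $\pi\in\Pi_0$ subject to $R_0^\pi(x_0)\le r_0$.
\end{quote}

We make three assumptions.
\begin{itemize}
\item[(A1)] Each $\rho_{k,x,u}$ is consistent under $Q(\cdot|x,u)$.
\item[(A2)] The costs $c,d$ are nonnegative. Each of them sums to at most $1$ along every possible path of at most $N$ steps, from any state.
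\item[(A3)] The data $Q,c,d,r_0$ are rational. An oracle evaluates $\rho_{k,x,u}$ at a rational vector to a requested absolute accuracy, and a call counts as one step.
\end{itemize}
The input size $L\ge4$ is $N$ plus the bit length of the data. We will only request oracle accuracies that are inverse polynomial in $N/\eps$.

Assumption (A2) fixes the units. It can always be met by adding constants to $c,d$ and rescaling, since $\rho(a\,\cdot)/a$ is consistent for $a>0$ whenever $\rho$ is. Thus errors are measured relative to the largest total cost of a path. Under (A1) and (A2), all $J_k^\pi(x)$ and $R_k^\pi(x)$ lie in $[0,1]$.

\section{A Polynomial-Time Dynamic Programming Algorithm}\label{sec:dp}

We first recall the exact recursion. We then solve a single step approximately, and finally show that the errors do not accumulate.

\subsection{Value functions}

Let
\[
V_k(x,r)=\min\{J_k^\pi(x):\pi\in\Pi_k,\ R_k^\pi(x)\le r\},
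\]
with $\min\emptyset=+\infty$, and let
\[
F_k(x,r)=\{(u,X):u\in U(x),\ d(x,u)+\rho_{k,x,u}(X)\le r\}.
\]
Up to the convention for infeasible thresholds, the main theorem of \cite{CP} states, for coherent one-step measures, that
\begin{equation}\label{eq:exact}
V_k(x,r)=\inf_{(u,X)\in F_k(x,r)}\Bigl\{c(x,u)+\sum_yq_yV_{k+1}(y,X_y)\Bigr\}.
\end{equation}
Our aim is to replace $F_k$ by a small subset that can be computed without knowing $V$.

Fix $\eps\le1/2$ with $1/\eps$ an integer, and set
\begin{equation}\label{eq:par}
\omega=\lceil\log(2/\eps)\rceil\ge2,\qquad \kappa=\frac{\eps}{12\,\omega},\qquad h=\frac{\kappa}{5N},\qquad \mathcal G=h\Z\cap[0,3].
\end{equation}
The symbols $\lfloor\cdot\rfloor_h$ and $\lceil\cdot\rceil_h$ denote rounding to $h\Z$, componentwise for vectors.

\subsection{Approximation of a single step}

The first lemma turns bounds on the two tails of a variable into a bound on all its deviations $D_\alpha$. Given a number $\zeta$, write $X^\pm=(\pm(X-\zeta))_+$.

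\begin{lemma}[Comparison around a median]\label{lem:median}
Let $\zeta$ be a median of $Y$, and let $\gamma\ge0$. Suppose that
\begin{equation}\label{eq:tails}
X^+\preceq(1+\gamma)Y^+,\qquad X^-\preceq(1+\gamma)Y^-,\qquad |\E X-\E Y|\le\gamma\,\E|Y-\zeta|.
\end{equation}
Then $D_\alpha(X)\le(1+3\gamma)D_\alpha(Y)$ for all $\alpha\in(0,1]$.
\end{lemma}

\begin{proof}
Let $\alpha\le1/2$. Since $\zeta$ is a median, $A_\alpha(Y)=\zeta+A_\alpha(Y^+)$ and $A_{1/2}(Y^+)=2\,\E Y^+$. Hence
\[
\E|Y-\zeta|=D_{1/2}(Y)\le D_\alpha(Y),\qquad A_\alpha(Y^+)=D_\alpha(Y)+\E Y-\zeta\le2D_\alpha(Y).
\]
It follows that $A_\alpha(X)\le\zeta+A_\alpha(X^+)\le A_\alpha(Y)+2\gamma D_\alpha(Y)$, and that $\E X\ge\E Y-\gamma D_\alpha(Y)$. Subtracting gives the claim. For $1/2<\alpha<1$, apply this case to $-X$ and $-Y$, and use the identity $\alpha D_\alpha(X)=(1-\alpha)D_{1-\alpha}(-X)$. Finally, $D_1=0$.
\end{proof}

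Now let $q$ be a positive probability vector on $n$ points. For each point $y$ we are given $m_y\in h\Z\cap[0,2]$, the set $\Gamma_y=h\Z\cap[m_y,2]$, and a function $w_y:\Gamma_y\to[0,1]$. All data are rational. An \emph{allocation} is a vector $X\in\prod_y\Gamma_y$, and its cost is $w(X)=\sum_yq_yw_y(X_y)$.

A \emph{lottery} $\lambda$ is a probability distribution on allocations. In this subsection $\E$ and $\P$ refer to $q$, and $\E_\lambda$ refers to the lottery. Put
\[
\mu=\E_\lambda\E X,\qquad \sigma^2=\E_\lambda\E(X-\mu)^2,\qquad \overline X=\mu+(1-\kappa)(X-\E X).
\]
We call $\overline X$ the \emph{contraction} of $X$. The lottery is \emph{balanced} if $|\E X-\mu|\le\kappa\sigma$ for every $X$ in its support. Lotteries are only a computational device; the final policy does not randomize.

\begin{lemma}[Lists of lotteries]\label{lem:list}
One can compute a list of balanced lotteries with the following property. For every allocation $Y$, some lottery $\lambda$ in the list satisfies
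\begin{equation}\label{eq:list}
\E_\lambda w(X)\le w(Y)+h,\qquad \overline X\preceq Y+h\ \text{ for all $X$ in the support of $\lambda$}.
\end{equation}
Put $\Lambda=\log(n/h)$. There are two deterministic constructions. Up to a factor polynomial in the bit length of the data, they take time
\[
(n/h)^{O(\kappa^{-2}\log(1/\kappa))}\qquad\text{and}\qquad(n/h)^{O(\kappa^{-1/2}\log(\Lambda/\kappa))}.
\]
The encoding length of each lottery is polynomial in $n/h$ and the bit length of $q$.
\end{lemma}

The list does not depend on any risk measure. The first construction guesses a geometrically rounded profile, as in \cite{CS}, and rounds a linear program in the manner of \cite{ST,BCKM}. The second combines the geometric cells of \cite{PY} with the quadratic accuracy of chords of convex functions \cite{Rote,DY}.

\begin{proof}
\emph{Step (1): reductions.} Call $y$ \emph{frozen} if $q_y<h/n$, and \emph{free} otherwise. Setting $Y_y=m_y$ at the frozen points lowers $Y$ and raises its cost by at most $h$. We therefore consider only allocations that equal $m_y$ at the frozen points, and prove \eqref{eq:list} without the term $h$ in the cost.

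Put $\beta=1/\lceil9/\sqrt\kappa\rceil$ and $\delta=\beta^2$, so that $\delta\le\kappa/81$ and $\delta=\Theta(\kappa)$. Let $s_j=h(1+\delta)^j$ for $0\le j\le\bar\jmath$, where $\bar\jmath=O(\Lambda/\delta)$ is the first index with $s_{\bar\jmath}>2$. Both constructions try every $\zeta\in h\Z\cap[0,2]$ and discard the unbalanced lotteries that they produce. Fix $Y$, and consider a run in which $\zeta$ is a median of $Y$.

It suffices to produce a balanced lottery such that $\E_\lambda w(X)\le w(Y)$, $\mu\le\E Y+h$, and every $X$ in its support satisfies \eqref{eq:tails} with $\gamma=7\delta$. Indeed, Lemma~\ref{lem:median} then gives, for all $\alpha$,
\[
A_\alpha(\overline X)=\mu+(1-\kappa)D_\alpha(X)\le\E Y+h+(1-\kappa)(1+21\delta)D_\alpha(Y)\le A_\alpha(Y)+h.
\]

\emph{Step (2): signatures for the first construction.} For free $y$, let $p_y$ be $q_y$ rounded down to an integer power of $1+\delta$. For each such power $p$, define
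\[
C^\pm_{p,j}(X)=\#\{y\text{ free}:p_y=p,\ X_y^\pm\ge s_j\},\qquad T_j^\pm(X)=\sum_pp\,C^\pm_{p,j}(X).
\]
Let $\tau_j^\pm$ be $T_j^\pm(Y)$ rounded down to a power of $1+\delta$, or $0$ if $T_j^\pm(Y)=0$. Call the count $C^\pm_{p,j}$ \emph{heavy} if $p>\delta^2\tau_j^\pm$. The \emph{signature} of $Y$ consists of the numbers $\tau_j^\pm$ and the values of the heavy counts at $Y$.

We show that all signatures can be enumerated in time $2^{O(\Lambda\delta^{-2}\log(1/\delta))}$. Fix a sign and omit it from $C,T,\tau$. The sequence $(\tau_j)$ is nonincreasing. Its length and its number of possible values are both $O(\Lambda/\delta)$, so there are $2^{O(\Lambda/\delta)}$ such sequences.

For free $y$ with $Y_y^\pm>0$, let $j(y)$ be the largest $j$ with $Y^\pm_y\ge s_j$. Call $y$ heavy if $p_y>\delta^2\tau_{j(y)}$. A heavy count counts only heavy points, since $(\tau_j)$ is nonincreasing. It is therefore enough to list the pairs $(j(y),p_y)$ of the heavy points, in nonincreasing order of $j(y)$.

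In this list, the weights that precede $p_y$ sum to at most $T_{j(y)}(Y)\le2p_y/\delta^2$. Each further point thus multiplies the partial sum by at least $1+\delta^2/2$. The nonempty partial sums lie in $[h/(2n),1]$, so there are $O(\Lambda/\delta^2)$ heavy points. The monotone list of their indices has $2^{O(\Lambda/\delta^2)}$ possibilities. Each weight lies in $(\delta^2\tau_{j(y)},\tau_{j(y)}]$, which leaves $O(\delta^{-1}\log(1/\delta))$ possibilities for it. The bound follows.

\emph{Step (3): rounding.} Describe a fractional allocation by variables $z_{y,t}\ge0$, for free $y$ and $t\in\Gamma_y$, with $\sum_tz_{y,t}=1$. The cost, the mean, and the quantities $C,T$ extend to affine functions of $z$. For each enumerated signature and each $\bar\mu\in h\Z\cap[0,2]$, minimize the cost subject to the following constraints:
\begin{itemize}
\item the heavy counts have their prescribed values;
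\item $\tau_j^\pm\le T_j^\pm(z)\le(1+\delta)\tau_j^\pm$ for all $j$ and both signs;
\item the mean is at most $\bar\mu$.
\end{itemize}
If this linear program is feasible, let $z^*$ be a basic optimal solution. Consider the polytope of all fractional allocations $z$ with
\[
\lfloor C^\pm_{p,j}(z^*)\rfloor\le C^\pm_{p,j}(z)\le\lceil C^\pm_{p,j}(z^*)\rceil\quad\text{for all $p$, $j$ and both signs}.
\]
The supports of the equations $\sum_tz_{y,t}=1$ are disjoint. The supports of the counts form disjoint chains, one for each $p$ and sign. The incidence matrix of a union of two laminar families is totally unimodular \cite[Theorem 41.11]{Sch}, so the vertices of this polytope are allocations. A point of a rational polytope of dimension $e$ can be written in polynomial time as a convex combination of at most $e+1$ vertices \cite[Section 6.5]{GLS}. Applied to $z^*$, this gives a lottery. The bound on its encoding length holds because $w$ enters only the objective.

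Take the signature of $Y$ and $\bar\mu=\lceil\E Y\rceil_h$. Then $Y$ is feasible for the program, so $\E_\lambda w(X)\le w(Y)$ and $\mu\le\E Y+h$. Let $X$ be in the support. Its heavy counts equal those of $z^*$, and its other counts differ from those of $z^*$ by at most one. Hence
\[
|T_j^\pm(X)-T_j^\pm(z^*)|\le\sum_{p\le\delta^2\tau_j^\pm}p\le2\delta\tau_j^\pm,
\qquad\text{so}\qquad
(1-2\delta)\tau_j^\pm\le T_j^\pm(X)\le(1+3\delta)\tau_j^\pm .
\]
We have $p_y\le q_y\le(1+\delta)p_y$, and $X=Y$ at the frozen points. Therefore $\P(X^\pm\ge s_j)$ and $\P(Y^\pm\ge s_j)$ are within a factor $1+5\delta$ of each other. The positive values of $X^\pm$ and $Y^\pm$ lie in $[h,2]$, so
\[
\P(X^\pm\ge s)\le(1+5\delta)\,\P\bigl((1+\delta)Y^\pm\ge s\bigr)\qquad(s>0),
\]
and the same holds with $X$ and $Y$ exchanged. Integrating over $s>t\ge0$ gives
\[
\E(X^\pm-t)_+\le(1+5\delta)\,\E\bigl((1+\delta)Y^\pm-t\bigr)_+\le\E\bigl((1+7\delta)Y^\pm-t\bigr)_+ ,
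\]
again together with the exchanged inequality. At $t=0$ these show that $\E X^\pm$ and $\E Y^\pm$ are within a factor $1+7\delta$. Thus \eqref{eq:tails} holds with $\gamma=7\delta$.

It remains to check that the lottery is balanced. Both $\P(X>\zeta)$ and $\P(X<\zeta)$ are at most $(1+5\delta)/2\le2/3$. Hence $|\mu-\zeta|\le3\,\E|X-\mu|$, and
\[
\E|Y-\zeta|\le(1+7\delta)\,\E|X-\zeta|\le4(1+7\delta)\,\E|X-\mu|\le5\,\E|X-\mu|.
\]
Averaging over $\lambda$ gives $\E|Y-\zeta|\le5\sigma$. By \eqref{eq:tails}, we conclude that $|\E X-\mu|\le14\delta\,\E|Y-\zeta|\le70\delta\sigma\le\kappa\sigma$. This completes the first construction.

\emph{Step (4): test points for the second construction.} Fix a sign. For $t\ge0$ let
\[
f_X(t)=\sum_{y\text{ free}}q_y(X_y^\pm-t)_+ .
\]
Let $g$ be the function obtained from $f_Y$ by rounding every positive $Y^\pm_y$ up to the nearest $s_j$. It is convex and nonincreasing, its kinks are among the $s_j$, and
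\begin{equation}\label{eq:g}
f_Y(t)\le g(t)\le(1+\delta)f_Y\bigl(t/(1+\delta)\bigr).
\end{equation}
Choose the following \emph{test points}:
\begin{itemize}
\item $0$, $s_{\bar\jmath}$, and each $s_j$ with $j$ divisible by $1/\beta$;
\item for each power $p$ of $1+\beta$ in $[h/(2n),1]$, the least $s_j$ at which the right slope of $g$ has absolute value below $p$.
\end{itemize}
Their number is at most some $K=O(\Lambda/\beta)$ that does not depend on $Y$. We claim that the piecewise linear interpolant $\bar g$ of $g$ at these points satisfies
\begin{equation}\label{eq:chord}
\bar g(t)\le g\bigl(t/(1+\delta)\bigr)\qquad(0\le t\le s_{\bar\jmath}).
\end{equation}
On $[0,h]$ we have $\bar g=g$. Let $h\le s<s'$ be consecutive test points. Then $s'\le(1+\delta)^{1/\beta}s\le(1+2\beta)s$. Let $a\ge a'$ be the absolute slopes of $g$ just right of $s$ and just left of $s'$. If $a>(1+\beta)a'$, then $a\ge h/n$ and one of the powers $p$ lies in $(a',a]$. This would put a test point strictly between $s$ and $s'$. So $a-a'\le\beta a'$, and for $t\in[s,s']$,
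\[
\bar g(t)-g(t)\le\frac{(s'-s)(a-a')}4\le\frac{\delta sa'}2\le a'\Bigl(t-\frac t{1+\delta}\Bigr)\le g\Bigl(\frac t{1+\delta}\Bigr)-g(t).
\]
This proves \eqref{eq:chord}.

\emph{Step (5): merging.} Try all pairs of subsets of $\{0,s_0,\dots,s_{\bar\jmath}\}$ of size at most $K$ as test sets, one for each sign. Place the free points at the leaves of a binary tree with at most $H=\lceil\log n\rceil+1$ levels. For a partial allocation $X$ on the leaves below a node, restrict all sums to these leaves. The \emph{type} of $X$ consists of
\begin{itemize}
\item the integer $\sum_y\lfloor nq_yX_y/h\rfloor$;
\item for each sign and test point $t$, the number $f_X(t)$ rounded down to a power of $1+\delta/(2H)$, with $0$ kept as $0$.
\end{itemize}
At a leaf, form all possible values. At an inner node, combine the partial allocations kept at its children in all ways. In both cases, keep a cheapest one of each type. Output the allocations kept at the root, as one-point lotteries. These are balanced.

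Since $1/\delta$ is an integer, each test point is a multiple of $h\delta^{\bar\jmath}$. Hence a positive $f_X(t)$ lies in $[h^2\delta^{\bar\jmath}/n,2]$, and it has $(\Lambda/\delta)^{O(1)}$ possible rounded values. The number of types and the number of pairs of test sets are therefore at most $(n/h)^{O(1)}(\Lambda/\delta)^{O(K)}$. This gives the stated time.

Take the test sets of Step (4). All recorded quantities are sums of nonnegative terms before rounding. By induction on the tree, the root keeps an $X$ with $w(X)\le w(Y)$, with the same integer as $Y$, and with $f_X(t)$ and $f_Y(t)$ within a factor $(1+\delta/(2H))^H\le1+\delta$ at all test points. The common integer gives $\E X\le\E Y+h$. The test point $0$ gives $|\E X-\E Y|\le\delta\,\E|Y-\zeta|$. Convexity of $f_X$, \eqref{eq:g} and \eqref{eq:chord} give
\[
f_X(t)\le(1+\delta)\bar g(t)\le(1+\delta)^2f_Y\bigl(t/(1+\delta)^2\bigr)=\sum_{y\text{ free}}q_y\bigl((1+\delta)^2Y_y^\pm-t\bigr)_+
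\]
for $t\le s_{\bar\jmath}$, and $f_X$ vanishes beyond. Adding the frozen points yields $X^\pm\preceq(1+\delta)^2Y^\pm$. Thus \eqref{eq:tails} holds with $\gamma=7\delta$.
\end{proof}

\subsection{Dynamic programming recursion}

We can now state the main result.

\begin{theorem}[Bellman's equation over polynomially many threshold vectors]\label{thm:main}
Assume (A1)--(A3), and let $\eps,h,\mathcal G$ be as in \eqref{eq:par}. For $k<N$, $x\in S$ and $t\in\mathcal G$, one can compute sets $\widehat F_k(x,t)\subset F_k(x,t)$ of size $(L/\eps)^{O(1)}$, whose threshold vectors have entries in $\mathcal G$, with the following property. The solution of $\widehat V_N=0$ and
\begin{equation}\label{eq:bellman}
\widehat V_k(x,t)=\min_{(u,X)\in\widehat F_k(x,t)}\Bigl\{c(x,u)+\sum_yq_y\widehat V_{k+1}(y,X_y)\Bigr\}
\end{equation}
satisfies, for all $k$, $x$ and $r\in[0,1]$,
\begin{equation}\label{eq:sandwich}
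V_k(x,t)\le\widehat V_k(x,t)\le V_k(x,r)+\eps,\qquad\text{where }t=\lfloor r+\eps\rfloor_h .
\end{equation}
Such sets, together with $\widehat V$, can be computed deterministically within either of the time bounds
\[
(L/\eps)^{O(\eps^{-2}\log^3(1/\eps))}\qquad\text{and}\qquad(L/\eps)^{O(\eps^{-1/2}\log^{3/2}(1/\eps)\,\log\log L)} .
\]
The implied constants are absolute.
\end{theorem}

\begin{proof}
We define an auxiliary recursion in which risk is charged only to contractions, and show that its value is nearly at most $V$. We then bound the accumulated effect of the contractions, and use the contracted vectors to build $\widehat F$.

\emph{Step (1): the auxiliary recursion.} With one oracle call we can compute a number $e_{k,x,u}(X)\in h\Z$ such that
\[
d+\rho(X)\le e_{k,x,u}(X)\le d+\rho(X)+2h.
\]
Put $m_N=0$ and $m_k(x)=\min_ue_{k,x,u}(m_{k+1})$, and let $u^0_k(x)$ be a minimizer. By backward induction, every policy $\pi$ satisfies
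\begin{equation}\label{eq:m}
0\le m_k(x)\le R_k^\pi(x)+2(N-k)h\le2 .
\end{equation}
Let $\Gamma_k(x)=h\Z\cap[m_k(x),2]$. We define $W_k(x,\cdot):\Gamma_k(x)\to[0,1]$ backward, starting from $W_N=0$.

For each $(k,x,u)$, apply Lemma~\ref{lem:list} with $\Gamma_y=\Gamma_{k+1}(y)$ and $w_y=W_{k+1}(y,\cdot)$. A pair $(u,\lambda)$ is a \emph{candidate} at $(k,x,r)$ if $\lambda$ is in this list and $e_{k,x,u}(\overline X)\le r$ on its support. We also admit as a candidate the control $u_k^0(x)$ with the one-point lottery at $m_{k+1}$. For that lottery, $\overline X\preceq m_{k+1}$. Thus every candidate is balanced and satisfies
\begin{equation}\label{eq:cand}
d+\mu\le d+\rho(\overline X)\le r\quad\text{for all $X$ in its support}.
\end{equation}
Let $W_k(x,r)$ be the least value of $c(x,u)+\E_\lambda w(X)$ over the candidates, and \emph{store} a minimizer.

The stored pairs define a Markov chain. In state $(i,x_i,r_i)$, with stored pair $(u_i,\lambda_i)$, draw $X_i$ from $\lambda_i$ and, independently, $x_{i+1}$ from $Q(\cdot|x_i,u_i)$. Then put $r_{i+1}=X_i(x_{i+1})$. The number $W_k(x,r)$ is the expected total cost of this chain from $(k,x,r)$. By (A2) it lies in $[0,1]$, as the next application of the lemma requires.

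\emph{Step (2): comparison with exact policies.} We claim that, for $\pi\in\Pi_k$ and $r\in h\Z$,
\begin{equation}\label{eq:W}
R_k^\pi(x)+4(N-k)h\le r\le2\quad\Longrightarrow\quad W_k(x,r)\le J_k^\pi(x)+(N-k)h .
\end{equation}
Here $r\in\Gamma_k(x)$ by \eqref{eq:m}. The claim is trivial for $k=N$. For $k<N$, let $u$ be the first control of $\pi$, and put
\[
Y_y=\lceil R_{k+1}^{\pi_y}(y)\rceil_h+4(N-k-1)h.
\]
This is an allocation, and $d+\rho(Y)\le r-3h$. Let $\lambda$ be the lottery that Lemma~\ref{lem:list} provides for $Y$. By (A1), $d+\rho(\overline X)\le r-2h$ on its support, so $(u,\lambda)$ is a candidate. By the induction hypothesis, its value is at most
\[
c+w(Y)+h\le c+\sum_yq_yJ_{k+1}^{\pi_y}(y)+(N-k)h .
\]
This proves \eqref{eq:W}.

\emph{Step (3): the contractions form a small martingale.} Start the chain at any state $(k,x,r)$. Write $\E_q$ for the average over the next state alone, and $\mu_i,\sigma_i$ for the parameters of $\lambda_i$. Put
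\[
\Delta_i=X_i(x_{i+1})-\overline X_i(x_{i+1})=(\E_qX_i-\mu_i)+\kappa\bigl(X_i(x_{i+1})-\E_qX_i\bigr),\qquad M_i=\sum_{k\le l<i}\Delta_l .
\]
Given the past, the two terms of $\Delta_i$ have mean zero and are uncorrelated. The lottery is balanced, allocations lie in $[0,2]$, and hence $\sigma_i\le1$. So $M$ is a martingale, with
\[
|\Delta_i|\le3\kappa,\qquad\E[\Delta_i^2\mid\text{past}]\le2\kappa^2\sigma_i^2 .
\]
To bound the sum of the variances, let $B_i=3-r_i-\sum_{k\le l<i}d(x_l,u_l)$. By (A2), $B_i\in[0,3]$. Given the past, $B_{i+1}$ has variance $\sigma_i^2$. Its conditional mean is $B_i+r_i-d(x_i,u_i)-\mu_i$, which is at least $B_i$ by \eqref{eq:cand}. Therefore $\E[B_{i+1}^2\mid\text{past}]\ge B_i^2+\sigma_i^2$, and
\[
\E\sum_i\sigma_i^2\le9,\qquad\E M_N^2\le18\kappa^2 .
\]
By the Kolmogorov--Doob inequality, $\P(\max_i|M_i|\ge6\kappa)\le1/2$ from every starting state.

We now use the restart argument familiar from the John--Nirenberg inequality. Restart whenever $M$ has moved by at least $6\kappa$ since the previous restart. Each such move is smaller than $9\kappa$. Reaching $|M_i|\ge9\omega\kappa$ therefore takes at least $\omega$ restarts, and the strong Markov property gives
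\begin{equation}\label{eq:tail}
\P\bigl(\max_i|M_i|\ge9\omega\kappa\bigr)\le2^{-\omega}\le\eps/2 .
\end{equation}

\emph{Step (4): the sets $\widehat F$ and the lower bound.} If $t<m_k(x)$, let $\widehat F_k(x,t)$ be empty. Otherwise, let it contain the pair $(u_k^0(x),m_{k+1})$ and the pairs
\begin{equation}\label{eq:pairs}
\bigl(u,\ \lfloor\overline X\rfloor_h+t-r\bigr),
\end{equation}
where $r\in\Gamma_k(x)$, the pair $(u,\lambda)$ is stored at $(k,x,r)$, and $X$ is in the support of $\lambda$. We retain a pair \eqref{eq:pairs} only if, for every $y$, its entry at $y$ lies in $[m_{k+1}(y),3]$. By \eqref{eq:cand}, monotonicity and translation invariance, $\widehat F_k(x,t)\subset F_k(x,t)$. The size bound is immediate.

Let $t\ge m_k(x)$. Consider the policy that takes a minimizer $(u,X)$ in \eqref{eq:bellman}, plays $u$, and continues from the next state $y$ with threshold $X_y$. It is well defined because $X_y\ge m_{k+1}(y)$. It belongs to $\Pi_k$ because the threshold is a function of the history. By backward induction, its cost is $\widehat V_k(x,t)$ and its risk is at most $t$. Hence
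\begin{equation}\label{eq:one}
V_k(x,t)\le\widehat V_k(x,t)\le1\qquad\text{for }t\ge m_k(x).
\end{equation}
For $t<m_k(x)$ we have $\widehat V_k(x,t)=\infty$. This proves the first inequality in \eqref{eq:sandwich}.

\emph{Step (5): the upper bound.} Let $r\in[0,1]$ with $V_k(x,r)<\infty$, and let $t=\lfloor r+\eps\rfloor_h$. Put $s=(9\omega+4)\kappa\in h\Z$ and $r_k=t-s$. Since $s+5Nh=(9\omega+5)\kappa\le\eps$, we have $r+4Nh\le r_k\le2$. Thus \eqref{eq:W} gives
\[
W_k(x,r_k)\le V_k(x,r)+Nh .
\]
Run the chain from $(k,x,r_k)$. Alongside it, define $t_k=t$ and
\[
t_{i+1}=\lfloor\overline X_i(x_{i+1})\rfloor_h+t_i-r_i .
\]
At each step, the difference $t_i-r_i$ decreases by $\Delta_i$ plus a rounding error in $[0,h)$. Hence
\[
s-M_i-Nh\le t_i-r_i\le s-M_i .
\]
Let $\nu$ be the first $i$ with $|M_i|\ge9\omega\kappa$, or $N$ if there is none. Suppose that $i<\nu$. For \emph{every} possible $X_i$ and $x_{i+1}$, we have $|M_{i+1}|<(9\omega+3)\kappa$, and so
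\[
0\le t_{i+1}-r_{i+1}\le2s\le1 .
\]
Therefore $t_{i+1}\in[m_{i+1}(x_{i+1}),3]$ for every possible next state. The pair $(u_i,\lfloor\overline X_i\rfloor_h+t_i-r_i)$ thus belongs to $\widehat F_i(x_i,t_i)$, whichever $X_i$ is drawn. By \eqref{eq:bellman}, on the event $i<\nu$,
\[
\widehat V_i(x_i,t_i)\le c(x_i,u_i)+\E\bigl[\widehat V_{i+1}(x_{i+1},t_{i+1})\mid\text{past}\bigr].
\]
We also have $t_\nu\ge m_\nu(x_\nu)$. So $\widehat V_\nu(x_\nu,t_\nu)$ is at most $1$ by \eqref{eq:one}, and it is $0$ when $\nu=N$. Summing up to $\nu$, and using $c\ge0$ and \eqref{eq:tail}, we obtain
\[
\widehat V_k(x,t)\le W_k(x,r_k)+\P(\nu<N)\le V_k(x,r)+Nh+\eps/2\le V_k(x,r)+\eps .
\]

\emph{Step (6): running time.} Lemma~\ref{lem:list} is called once for each $(k,x,u)$, with $n/h=(L/\eps)^{O(1)}$ and $1/\kappa=O(\eps^{-1}\log(1/\eps))$. Polynomially many lotteries are stored, each of polynomial encoding length. A common denominator for all values $W_k$ is the product of the denominators of the stored probabilities, the denominators of $c$, and the $N$th powers of those of $Q$. These values therefore have polynomial bit length, and so do the values $\widehat V_k$. The remaining work is polynomial in $L/\eps$ and the length of the lists. The two constructions of the lemma give the two time bounds.
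\end{proof}

\begin{remark}[On the role of the contraction]
Suppose that the stored allocations are $r_i\pm N^{-1/2}$, with equal probabilities, until the walk reaches an end of its range. Then $|\Delta_i|=\kappa N^{-1/2}$. Adding absolute errors gives the bound $\kappa\sqrt N$, whereas $M_N$ has standard deviation at most $\kappa$. Thresholds have been viewed as martingales before, in order to reformulate risk constraints \cite{HKF,CPtc}. Here the bound on their total variance is what keeps the one-step accuracy $\kappa$ independent of $N$.
\end{remark}

\section{Discussion}\label{sec:dis}

\subsection{Construction of near-optimal policies}

Call $\pi\in\Pi_0$ an \emph{$\eps$-solution} of $\mathcal{OPT}$ if
\[
R_0^\pi(x_0)\le r_0+\eps\qquad\text{and}\qquad J_0^\pi(x_0)\le V_0(x_0,r_0)+\eps .
\]

\begin{corollary}[Near-optimal policies]\label{cor:policy}
Assume (A1)--(A3). Within either time bound of Theorem~\ref{thm:main}, one can return an $\eps$-solution or correctly report that $\mathcal{OPT}$ is infeasible. The returned policy depends only on the stage, the state, and a memory with $O(N\eps^{-1}\log(1/\eps))$ possible values.
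\end{corollary}

\begin{proof}
If $r_0<0$, the problem is infeasible. If $r_0>1$, replace it by $1$. Put $t=\lfloor r_0+\eps\rfloor_h$. If $\widehat V_0(x_0,t)=\infty$, the problem is infeasible by \eqref{eq:sandwich}. Otherwise, return the policy from Step (4) of the proof of Theorem~\ref{thm:main}. Its memory is the current point of $\mathcal G$.
\end{proof}

If the constraint must hold exactly, one can run the algorithm with threshold $r_0-\eps$. When that problem is feasible, the result has risk at most $r_0$ and cost at most $V_0(x_0,r_0-\eps)+\eps$.

\subsection{Computational limits}

The exact equation \eqref{eq:exact} needs neither law invariance nor a tolerance. We now show that an efficient version cannot do without them, and that its dependence on $1/\eps$ cannot be polynomial.

We use two known facts. Under the Exponential Time Hypothesis (ETH), the NP-hard problem of finding a maximum independent set in an $n$-vertex graph cannot be solved in time $2^{o(n)}$ \cite{IPZ}. Also, for some constant $\eta\in(0,1)$, it is NP-hard to find a vertex cover with at most $\eta n$ more vertices than the minimum \cite{Has}.

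\begin{theorem}[Lower bounds]\label{thm:hard}
There is a constant $\eps_0>0$ such that the following statements hold, already for feasible instances with $N=2$ that satisfy (A2).
\begin{itemize}
\item[(a)] Let the risk measure be given in the input as a maximum of finitely many convex combinations of averages at risk $A_\alpha$, so that it is coherent and law invariant. Unless $\mathrm P=\mathrm{NP}$, an $\eps$-solution cannot be found in time $(L/\eps)^{O(1)}$. Under ETH, it cannot be found in time $2^{\eps^{-a}(\log L)^{O(1)}}$ for any constant $a<1/2$.
\item[(b)] For the same class, it is NP-hard to find an $\eps_0$-solution with $R_0^\pi(x_0)\le r_0$.
\item[(c)] For coherent measures given as maxima of finitely many linear forms, without (A1), it is NP-hard to find an $\eps_0$-solution.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step (1): encoding inequalities.} The initial state has a single control, with $c=d=0$, which leads to a uniformly distributed state in $\{0,\dots,K\}$. State $0$ has a single control, with $c=0$ and $d=1$. Each state $y\ge1$ has two controls $b_y\in\{0,1\}$, with
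\[
d(y,b_y)=\frac{K-y+\gamma_yb_y}{2K},
\]
where $\gamma_y\in(0,1]$ is chosen below. The process then enters an absorbing state without costs. A policy is a vector $b\in\{0,1\}^K$, and its risk is $\rho(X)$ with $X=(1,d(1,b_1),\dots,d(K,b_K))$. The entries of $X$ are nonincreasing for every $b$. With $P_i(b)=\sum_{y\le i}\gamma_yb_y$, we therefore have
\[
G_i(b):=(i+1)\bigl(1-A_{(i+1)/(K+1)}(X)\bigr)=\sum_{1\le y\le i}\bigl(1-d(y,b_y)\bigr)=G_i(0)-\frac{P_i(b)}{2K}.
\]
Consider an inequality $\sum_{i=1}^Ka_iP_i(b)\le B$, where the $a_i$ are nonnegative and not all zero, and $0\le B\le\sum_ia_ii$. Put $\Theta=\sum_ia_iG_i(0)-B/(2K)$. Since $G_i(0)-i/(2K)\ge i/2$, we have
\[
\tfrac14\sum_ia_i(i+1)\le\Theta\le\sum_ia_ii .
\]
Give weight $a_i(i+1)/(4\Theta)$ to $A_{(i+1)/(K+1)}$, and the remaining weight to $A_{1/(K+1)}$. As $A_{1/(K+1)}(X)=1$, this convex combination has the value
\begin{equation}\label{eq:gadget}
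1-\frac{\sum_ia_iG_i(b)}{4\Theta}=\frac34+\frac{\sum_ia_iP_i(b)-B}{8K\Theta}.
\end{equation}
Given several inequalities, let $\rho$ be the maximum of the corresponding combinations, and put $r_0=3/4$. A policy is feasible exactly when it satisfies all the inequalities. In particular, $b=0$ is feasible.

\emph{Step (2): proof of (a).} Take a graph on $\{1,\dots,n\}$. Let $K=2n$, $\gamma_y=1$ and $z_v=P_{2v-1}(b)-v+1$. Impose $z_v\le1$ for every vertex and $z_v+z_{v'}\le1$ for every edge. These inequalities have the required form, with $\Theta\le2K$. By integrality and \eqref{eq:gadget}, a policy that violates one of them has risk at least $r_0+1/(16K^2)$.

If $b$ is feasible, then $\{v:z_v=1\}$ is an independent set of size at least $\sum_vz_v$. Conversely, let $I$ be independent. The choice $b_{2v-1}=\mathbf 1_{\{v\in I\}}$, $b_{2v}=1-b_{2v-1}$ is feasible and gives $\sum_vz_v=|I|$. Define
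\[
c(y,b_y)=\frac{(1-b_y)\,\#\{v:2v-1\ge y\}}n,\qquad\text{so that}\qquad J_0^b(x_0)=\frac{\sum_v(v-z_v)}{n(K+1)} .
\]
For $\eps=1/(32K^2)$, every $\eps$-solution is feasible and optimal, and it yields a maximum independent set. Since $\eps^{-1/2}=O(n)$ and $L=n^{O(1)}$, both claims follow.

\emph{Step (3): proof of (b).} Let $K=n$, $\gamma_y=5^{y-n}$ and $c(y,b_y)=1-b_y$. Then $b_i\le P_i(b)/\gamma_i\le b_i+1/4$. For each edge $ij$, impose $P_i/\gamma_i+P_j/\gamma_j\le3/2$. This holds exactly when $b_i+b_j\le1$. Thus $b$ is feasible exactly when $\{y:b_y=0\}$ is a vertex cover, and its cost is the size of this set divided by $n+1$. All numbers have polynomial bit length, and any $\eps_0\le\eta/2$ works.

\emph{Step (4): proof of (c).} Remove state $0$ and take $K=n$. Put $d(y,b_y)=b_y$, $c(y,b_y)=1-b_y$ and $r_0=1/2$. Let $\rho(X)$ be the maximum of $(X_i+X_j)/2$ over the edges $ij$, which is a coherent measure. The risk is at most $1/2$ if $\{y:b_y=0\}$ is a vertex cover, and it is $1$ otherwise. The cost is the size of this set divided by $n$. Again any $\eps_0\le\eta/2$ works.
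\end{proof}

Part (a) shows that the power $\eps^{-1/2}$ in the second time bound of Theorem~\ref{thm:main} is optimal under ETH.

\section{Conclusions}\label{sec:conc}

For finite models with consistent one-step risk measures, the risk-constrained Bellman equation of \cite{CP} can be solved in polynomial time to any fixed additive accuracy in the normalized cost and threshold. The degree of the polynomial depends only on the accuracy. Three questions remain open. First, we reach the optimal power $\eps^{-1/2}$ only with an extra factor $\log\log L$ in the exponent, and we do not know whether this factor can be removed. Second, the lower bounds use maxima of spectral measures, so they do not decide whether a single spectral measure admits a fully polynomial scheme. Third, the proof relies on a fallback policy of nearly minimal risk. With several constraints no such policy need exist, and a different argument would be required.

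\end{document}
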